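# A Lower Bound and a Matching One-Pass Algorithm for Globally Optimal Data Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Data reweighting, or datacleaning, is a standard application of bilevel empirical risk minimization: each of $n$ training samples receives a weight, chosen to minimize the validation loss of the trained model. The problem is nonconvex, and general bilevel solvers only guarantee stationarity. We determine the oracle complexity of solving it *globally*, up to constant factors in the exponent. For convex training losses with Lipschitz Hessians and inner condition number $\kappa$, finding $\varepsilon$-optimal weights takes $\Theta(n)+2^{\Theta(\kappa^3/\varepsilon)}$ oracle calls when $\varepsilon$ is small and $n\ge\kappa^3/\varepsilon$. The upper bound depends neither on the dimension of the model nor on the number of validation samples. The algorithm works on a random subsample and then reads the training set once. The lower bound is unconditional and covers all randomized algorithms. More generally, for losses of smoothness order $r\ge2$ the exponent is $\kappa^2(\kappa/\varepsilon)^{2/r}$, and we find the optimal dependence on a selection budget. The algorithm also applies to nonconvex models trained by gradient descent for a bounded time.

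## 1 Introduction

Many learning pipelines must decide how much each training sample should count. Following Franceschi et al. (2017), this decision can be written as a bilevel problem:

$$
\min_{x\in X}\ h(x)=F(z^*(x)),\qquad z^*(x)=\arg\min_{z\in\mathbb R^p}\ \frac1s\sum_{i=1}^n x_i\ell_i(z)+\frac{\|z\|^2}{2\kappa}. \tag{1}
$$

The $\ell_i$ are convex training losses, and $F=\frac1m\sum_{j=1}^mF_j$ is the validation loss. The weights belong to

$$
X=\Big\{x\in[0,1]^n:\ s_0\le\sum_i x_i\le s\Big\},\qquad 0\le s_0\le s,\quad 1\le s\le n .
$$

The choice $(s_0,s)=(0,n)$ is datacleaning. The choice $s_0=s$ corresponds to selecting $s$ samples, and $s_0=s=1$ to mixing $n$ data sources.

Dagréou et al. (2024) showed that their algorithm SRBA reaches $\mathbb E\|\nabla h\|^2\le\varepsilon$ on bilevel finite sums with $\mathcal O((n+m)^{1/2}\varepsilon^{-1}\vee(n+m))$ oracle calls. They use datacleaning as an example and as a benchmark. On this example, however, stationarity says little. They set $x_i=\sigma(\lambda_i)$, where $\sigma$ is the sigmoid. With unit regularity constants, the squared gradient norm in $\lambda$ is then at most $\kappa^2/(16n)$ at *every* point. It also tends to zero as all $\lambda_i\to+\infty$, that is, when nothing is cleaned.

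What one wants is a nearly minimal validation loss. Generic global optimization has a cost exponential in the number of variables, which here is $n$, or $p$ if one searches over models. We ask whether the finite-sum structure removes this cost.

**Contributions.** Let $r\ge2$ be the order of smoothness (Assumption 2.2), and set

$$
K=\kappa^2\Big(\frac\kappa\varepsilon\Big)^{2/r},\qquad b=\frac{2n}{\max(s,K)} . \tag{2}
$$

Section 2 introduces an algorithm, SSLA. Section 3 shows that it finds $x$ with $h(x)\le\min_Xh+\varepsilon$ in $n+b^{\mathcal O_r(K)}$ oracle calls. It also treats binary weights and nonconvex training. Section 4 shows that every randomized algorithm needs $\Omega(n+b^{c_rK})$ calls, even when $F$ is linear.

The optimal exponent is therefore $\kappa^3/\varepsilon$ under the usual smoothness assumptions ($r=2$). It is $\kappa^{8/3}\varepsilon^{-2/3}$ at the order of smoothness used to analyze SRBA ($r=3$).

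| | Guarantee | Inner problem | Cost |
|---|---|---|---|
| SRBA (Dagréou et al., 2024) | stationarity | strongly convex | $\mathcal O(n+m+(n+m)^{1/2}\varepsilon^{-1})$ calls |
| SICBO (Zhou and Niu, 2026) | stationarity | strongly convex | $\tilde{\mathcal O}(n+m+(n+m)^{1/2}\kappa^{7/2}\varepsilon^{-1})$ calls |
| Moitra and Rohatgi (2022) | exact stability of a coefficient | least squares | $n^{\mathcal O(p^3)}$ time |
| **Theorem 1** | global $\varepsilon$-optimality | strongly convex | $n+b^{\mathcal O_r(K)}$ calls |
| **Theorem 2** | lower bound | strongly convex | $\Omega(n+b^{c_rK})$ calls |

*Table 1: Guarantees related to data reweighting. Stationarity refers to the squared gradient norm.*

**Related work.** The complexity of stationarity has been refined by Chu et al. (2024), Chen et al. (2026) and Zhou and Niu (2026). Less is known about global optimality. Ivanova and Ablin (2023) show that warm-started bilevel methods can converge to poor weights. Xiao and Chen (2024) prove global convergence of a penalty method for least-squares datacleaning under conditions on the data. Inane et al. (2026) study statistical limits of subset selection.

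The closest algorithmic work is that of Moitra and Rohatgi (2022), on the auditing problem of Broderick et al. (2020) for least squares. They use the fact that fixing the regressor makes the problem convex in the weights, and they search over regressors at a cost exponential in $p$. We start from the same fact.

Several of our tools are classical. Enumerating the subsets of a random sample, and extending a solution from a sample, come from approximation schemes for dense problems (Goldreich et al., 1998; Arora et al., 1999; Alon et al., 2003). Replacing weights by a few random draws is Maurey's method; see Barman (2015) for algorithmic uses and de Klerk et al. (2006) for polynomials on the simplex. Our majorant is an augmented Lagrangian in the style of Di Pillo and Grippo (1979). Proposition 3.2 adapts the second-moment stability bound of Feldman and Vondrák (2018) to vectors. Hiding a bump to obtain a lower bound goes back to Nemirovsky and Yudin (1983).

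**Notation.** Norms are Euclidean norms or the induced operator norms. We write $\nabla g$ for the Jacobian of a vector field, $h^*=\min_Xh$, and $\Gamma=\{z\in\mathbb R^p:\|z\|\le\kappa\}$. Constants are universal unless they carry the subscript $r$.

## 2 SSLA: a One-Pass Algorithm for Global Data Reweighting

All proofs are in the appendix.

### 2.1 Assumptions

We only use the optimality condition of the inner problem, so we allow slightly more than (1). We define $z^*(x)$ as the zero of

$$
D_z(z,x)=\nu z+\frac1s\sum_{i=1}^n x_ig_i(z).
$$

Problem (1) is the case $g_i=\nabla\ell_i$, $\nu=1/\kappa$.

**Assumption 2.1.** We have $\kappa\ge1$ and $1/\kappa\le\nu\le1$. Each $g_i:\mathbb R^p\to\mathbb R^p$ is continuously differentiable, and $z\mapsto\nu z+g_i(z)$ is $(1/\kappa)$-strongly monotone.

**Assumption 2.2 (order $r\ge2$).** On the ball $2\Gamma$ we have $\|g_i\|\le1$, and the derivatives of orders $0,\dots,r-1$ of every $g_i$ and every $F_j$ are $1$-Lipschitz.

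Binary and multinomial logistic losses with suitably normalized features satisfy these assumptions. The $F_j$ need not be convex.

Put $g_0=0$. The map $D_z(\cdot,x)$ is a convex combination of the maps $\nu z+g_i(z)$, $0\le i\le n$, so it is $(1/\kappa)$-strongly monotone. Hence it has a unique zero, and

$$
\|z-z^*(x)\|\le\kappa\|D_z(z,x)\|\quad\text{for all }z. \tag{3}
$$

Taking $z=0$ shows that $z^*(x)\in\Gamma$.

### 2.2 Value Function Approximation

For $u=(z,v)\in\Gamma^2$, the residual of the adjoint linear system is

$$
D_v(u,x)=\nu v+\frac1s\sum_{i=1}^nx_i\nabla g_i(z)^\top v+\nabla F(z).
$$

SRBA uses $D_z$ and $D_v$ as update directions. We use them to bound the value function. Define

$$
R(u,x)=2\kappa^3\|D_z(z,x)\|^2+\frac{\|D_v(u,x)\|^2}{4\kappa},\qquad P(u,x)=F(z)+\langle v,D_z(z,x)\rangle+R(u,x).
$$

**Proposition 2.3.** For every $u\in\Gamma^2$, the function $P(u,\cdot)$ is a convex quadratic, and

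$$
h(x)\le P(u,x)\le h(x)+2R(u,x)\qquad\text{for all }x\in X.
$$

It therefore suffices to find one pair $u$ whose residual is small at a global minimizer. The remaining problem is convex.

We obtain such pairs by training on a few samples. A *sketch* of length $k$ is a list $\xi=((i_t,j_t))_{t\le k}$ with $i_t\in\{0,\dots,n\}$ and $j_t\in[m]$. It defines the system

$$
\nu z+\frac1k\sum_{t}g_{i_t}(z)=0,\qquad \nu v+\frac1k\sum_{t}\big(\nabla g_{i_t}(z)^\top v+\nabla F_{j_t}(z)\big)=0. \tag{4}
$$

Appendix A.2 gives a deterministic iteration that approximates both components of the solution within $k^{-1/2}$, using $\mathcal O(k\kappa^2\log(2\kappa k))$ oracle calls. We denote its output by $u(\xi)=(z(\xi),v(\xi))\in\Gamma^2$. It depends only on the multisets $\{i_t\}$ and $\{j_t\}$.

A sketch is *drawn from* $x\in X$ if all its indices are independent, the $j_t$ are uniform, and $\mathbb P(i_t=i)=x_i/s$ for $i\in[n]$. The remaining probability goes to $i_t=0$.

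A *pilot* for length $k$ consists of $\lceil100kn/s\rceil$ training indices and $k$ validation indices, all independent and uniform. Its sketches are formed by choosing at most $k$ of its training entries, padding with zeros, and using its $k$ validation indices.

### 2.3 SSLA: Subsample, Search and Lift Algorithm

For a sufficiently large constant $C$, let

$$
k=\lceil10^6\kappa^3/\varepsilon\rceil,\qquad N=\big\lceil C\,(\kappa^4kn/(s\varepsilon))^3\big\rceil .
$$

**Algorithm 1 (SSLA).**

1. **Subsample.** Draw $N$ training indices and $N$ validation indices, independently and uniformly. With the budgets $\hat s_0=s_0N/n$ and $\hat s=sN/n$, they define the *subsampled problem*. We write $\hat X,\hat F,\hat h,\hat P$ for its objects.
2. **Search.** Find $y\in\hat X$ with $\hat h(y)\le\hat h^*+\varepsilon/2$.
3. **Lift.** In the subsampled problem, draw a sketch $\xi$ of length $k$ from $y$, and compute $u=u(\xi)$. Query each of the $n$ training samples once at $u$. Let $P'$ be $P$ with $F$ replaced by $\hat F$. Return a point $x_{\rm out}$ that minimizes $P'(u,\cdot)$ over $X$ within $\varepsilon/10$.

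For $r=2$, the search draws a pilot for length $k$ from the subsampled problem. For each sketch $\xi$ of the pilot, it minimizes $\hat P(u(\xi),\cdot)$ within $\varepsilon/10$. It returns the weights with the smallest value found.

For $r\ge3$, the search enumerates shorter sketches, of length $\mathcal O(K)$, and builds a higher-order majorant around each of them. Appendix A.5 describes it.

## 3 Theoretical Analysis of SSLA

**Definition 3.1.** A point $x\in X$ is *$\varepsilon$-optimal* if $h(x)\le h^*+\varepsilon$.

One oracle call takes $(i,j,z,v)$ and returns

$$
\big[g_i(z),\ \nabla g_i(z)^\top v,\ F_j(z),\ \nabla F_j(z)\big]. \tag{5}
$$

Throughout this section, Assumptions 2.1 and 2.2 hold and $\varepsilon\le1$.

### 3.1 Mean Squared Error of the Sketched Solutions

**Proposition 3.2.** Let $\xi$ be a sketch of any length $k\ge\kappa^2$, drawn from $x\in X$. Then

$$
\mathbb E\|z(\xi)-z^*(x)\|^2\le\frac{4\kappa^2}k,\qquad \mathbb E\,R(u(\xi),x)\le\frac{388\kappa^3}k .
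$$

Bounding the residuals through the distance to the solution would lose powers of $\kappa$. The proof instead bounds them directly, using the stability of (4).

### 3.2 Fundamental Lemmas

We cannot draw a sketch from the unknown optimal weights. The first lemma shows that a pilot is likely to contain one anyway.

**Lemma 3.3 (Pilot).** Fix $x\in X$. A pilot for length $k$ can be coupled with a sketch $\xi$ drawn from $x$ so that, with probability at least $0.99$, $\xi$ is a sketch of the pilot up to reordering its training indices.

The second lemma compares the two problems. Adding constants to the $F_j$ does not change which points are $\varepsilon$-optimal, so the analysis assumes $F_j(0)=0$.

**Lemma 3.4 (Transfer).** With probability at least $0.99$, the following holds for every sketch $\xi$ of length $k$ of the subsampled problem, with $u=u(\xi)$:

$$
\Big|\min_{\hat X}\hat P(u,\cdot)-\min_XP(u,\cdot)\Big|\le\frac\varepsilon{20},\qquad \max_X|P'(u,\cdot)-P(u,\cdot)|\le\frac\varepsilon{20}.
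$$

**Lemma 3.5 (Search).** Assume $K\le n$. If $r\ge3$, assume also $\varepsilon\le\kappa(5\kappa)^{-2r}$. For every subsample, Step 2 succeeds with probability at least $0.98$ and makes $b^{\mathcal O_r(K)}$ oracle calls.

### 3.3 Complexity Analysis of SSLA

> **Theorem 1.** Suppose Assumptions 2.1 and 2.2 hold, $\varepsilon\le1$ and $K\le n$. If $r\ge3$, suppose also $\varepsilon\le\kappa(5\kappa)^{-2r}$. Then SSLA returns an $\varepsilon$-optimal point with probability at least $0.9$, using at most
> $$n+b^{\mathcal O_r(K)}$$
> oracle calls. For $r=2$, it uses $\mathcal O(npK)+p\,b^{\mathcal O(K)}$ further arithmetic operations. The same bounds hold with $2n/s$ in place of $b$, without the condition $K\le n$.

For $r\ge3$, the improved exponent concerns oracle calls only. The running-time bound with exponent $\kappa^3/\varepsilon$ remains available, since order $r$ implies order $2$.

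The weights can be rounded to a subset.

**Corollary 3.6 (Subset selection).** Suppose in addition that $s_0$ and $s$ are integers. Without further oracle calls, the output can be rounded to $\bar x\in X\cap\{0,1\}^n$ such that $h(\bar x)\le h^*+\varepsilon+5\kappa^3/s$ with probability at least $0.9$.

Convexity of the training loss is not needed when the training time is bounded.

**Corollary 3.7 (Nonconvex training).** Suppose that $\ell_i,\nabla\ell_i,\nabla^2\ell_i,F_j,\nabla F_j$ are $1$-Lipschitz on $\mathbb R^p$, with no convexity assumption. Fix $\theta_0$ and $\eta>0$, and let

$$
\theta_{t+1}(x)=\theta_t(x)-\frac\eta s\sum_ix_i\nabla\ell_i(\theta_t(x)).
$$

With probability at least $0.9$, one can minimize $F(\theta_T(x))$ over $X$ within $\varepsilon\le1$ using

$$
\mathcal O(T)\cdot\Big(n+(2n/s)^{\mathcal O(e^{10\eta T}/\varepsilon)}\Big)
$$

evaluations of sample losses, gradients and Hessian-vector products.

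## 4 Lower Bound for Global Data Reweighting

**Function and Algorithm Classes.** We restrict the instances to the form (1), with convex $\ell_i$, Assumption 2.2 of order $r$, and a single linear validation loss. An algorithm is any randomized adaptive procedure that uses the oracle (5) and outputs a point of $X$. We impose no span condition and no limit on computation.

**Main Theorem.**

> **Theorem 2.** For every $r\ge2$ there is $c_r>0$ with the following property. Let $\kappa\ge1$, $\varepsilon\le c_r/\kappa$ and $n\ge K$. Let $s_0\le s$ be integers with $0\le s_0\le n/2$ and $1\le s\le n$. Suppose an algorithm makes at most $Q$ calls and returns an $\varepsilon$-optimal point with probability at least $2/3$ on every instance of the class with $p\le n$. Then
> $$Q\ge\max\Big(\frac n{20},\ \frac13\,b^{\,c_rK}\Big).$$

The exponent has a simple origin. The weights can steer the model to $b^{\Omega(k)}$ locations at mutual distance of order $\rho=\kappa/\sqrt k$. Near one of them, we perturb the training gradients by about $\rho^r$, which respects the smoothness assumptions. The inner problem amplifies this perturbation to $\kappa\rho^r$. Setting $\kappa\rho^r\asymp\varepsilon$ gives $k\asymp K$.

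The two theorems have the following consequence for datacleaning, where $b=2$. Fix $\kappa$ and $r$, and let $n\to\infty$. Then $n+o(n)$ calls achieve accuracy $\mathcal O_r(\kappa^{r+1}(\log n)^{-r/2})$. For any fixed $a$, a budget of $n^a$ calls improves this worst-case accuracy by at most a factor depending on $a$ and $r$.

## 5 Conclusion

Globally optimal data reweighting costs one pass over the data, plus a search that is exponential in $\kappa^2(\kappa/\varepsilon)^{2/r}$ and whose oracle cost does not depend on the dimension. Both terms are necessary. Our constants are large, so SSLA establishes a complexity bound and is not proposed as a practical solver. We have not determined the optimal running time for $r\ge3$, nor the exact exponent outside the stated ranges of $\varepsilon$ and $s_0$.

## Appendix A. Analysis of SSLA

### A.1 Proof of Proposition 2.3

Both $D_z$ and $D_v$ are affine in $x$, so $P(u,\cdot)$ is a convex quadratic.

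Let $\delta=z^*(x)-z$, and let $J$ be the Jacobian of $D_z(\cdot,x)$ at $z$. Taylor's formula on $\Gamma$ gives

$$
h(x)=F(z)+\langle\nabla F(z),\delta\rangle+e_1,\qquad 0=D_z+J\delta+e_2,
$$

with $|e_1|,\|e_2\|\le\|\delta\|^2/2$. Take the inner product of the second identity with $v$ and add it to the first. Since $D_v=J^\top v+\nabla F(z)$,

$$
h(x)-F(z)-\langle v,D_z\rangle=\langle D_v,\delta\rangle+e_1+\langle v,e_2\rangle .
$$

By (3) and $\|v\|\le\kappa$, the right-hand side is at most $\kappa\|D_v\|\|D_z\|+\kappa^3\|D_z\|^2$ in absolute value. Young's inequality bounds this by $R(u,x)$. ∎

### A.2 Proof of Proposition 3.2

For $A\subset[k]$, let $u_A=(z_A,v_A)$ solve (4) with the sums restricted to $t\in A$ and the factor $1/k$ unchanged. The first equation is $(1/\kappa)$-strongly monotone in $z$. For fixed $z\in\Gamma$, the second is $(1/\kappa)$-strongly monotone in $v$. Each left-hand side has norm at most $1$ when its variable is zero. Hence $u_A$ exists, is unique, and lies in $\Gamma^2$.

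**Computing $u(\xi)$.** Both maps are $2$-Lipschitz on $\Gamma$ in their own variable. A step of size $1/(4\kappa)$, followed by projection onto $\Gamma$, therefore multiplies the squared distance to the zero by at most $1-1/(4\kappa^2)$.

Starting from $0$, solve the first equation within $1/(4\kappa^2\sqrt k)$. The second map is $(\kappa+1)$-Lipschitz in $z$, so this error moves its zero by at most $1/(2\sqrt k)$. Then solve the second equation within $1/(2\sqrt k)$. In total this takes $\mathcal O(\kappa^2\log(2\kappa k))$ steps of $k$ calls each.

**Distance.** At $z^*(x)$, the first left-hand side of (4) is an average of $k$ independent centered vectors with second moment at most $1$. Thus $\mathbb E\|z_{[k]}-z^*(x)\|^2\le\kappa^2/k$. Adding the computational error $k^{-1/2}$ gives the first claim.

**Stability.** Let $t\in A$ and $A'=A\setminus\{t\}$. The first equation for $A'$ has residual at most $1/k$ at $z_A$, so

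$$
\|z_A-z_{A'}\|\le\kappa/k .
$$

The second equation for $A'$ has residual at most $(\kappa+1)/k+(\kappa+1)\kappa/k\le4\kappa^2/k$ at $(z_{A'},v_A)$, so

$$
\|v_A-v_{A'}\|\le4\kappa^3/k .
$$

Let $f(u,(i,j))$ be either $g_i(z)$ or $\nabla g_i(z)^\top v+\nabla F_j(z)$. Then $\|f\|\le B$ on $\Gamma^2$, and $\|f(u_A,\cdot)-f(u_{A'},\cdot)\|\le\gamma$, where respectively

$$
(B,\gamma)=(1,\kappa/k)\qquad\text{or}\qquad(B,\gamma)=(2\kappa,6\kappa^3/k).
$$

**Residuals.** For fixed $u$, let $\bar f(u)=\mathbb Ef(u,\xi_1)$ and $w_t(u)=\bar f(u)-f(u,\xi_t)$. By (4), the corresponding residual $D_z$ or $D_v$ at $(u_{[k]},x)$ equals $\frac1k\sum_tw_t(u_{[k]})$.

For $t\ne t'$, put $a_t=w_t(u_{[k]\setminus\{t\}})$ and $a_{t,t'}=w_t(u_{[k]\setminus\{t,t'\}})$. Then

$$
\|w_t(u_{[k]})-a_t\|\le2\gamma,\qquad\|a_t-a_{t,t'}\|\le2\gamma,\qquad\mathbb E\|a_t\|^2\le B^2 .
$$

Conditionally on $(\xi_l)_{l\ne t}$, the vectors $a_t$ and $a_{t,t'}$ are centered, while $a_{t',t}$ is constant. The same holds with $t$ and $t'$ exchanged. Consequently,

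$$
\mathbb E\langle a_t,a_{t'}\rangle=\mathbb E\langle a_t-a_{t,t'},\,a_{t'}-a_{t',t}\rangle\le4\gamma^2 .
$$

The residual therefore has second moment at most

$$
2(2\gamma)^2+2\big(B^2/k+4\gamma^2\big)=2B^2/k+16\gamma^2 .
$$

Since $k\ge\kappa^2$, this gives $\mathbb E\|D_z\|^2\le18/k$ and $\mathbb E\|D_v\|^2\le584\kappa^4/k$. Hence $\mathbb ER(u_{[k]},x)\le182\kappa^3/k$.

Replacing $u_{[k]}$ by $u(\xi)$ changes $D_z$ by at most $2/\sqrt k$ and $D_v$ by at most $4\kappa/\sqrt k$. Thus $R(u(\xi),x)\le2R(u_{[k]},x)+24\kappa^3/k$, which proves the second claim. ∎

### A.3 Proof of Lemma 3.3

The case $x=0$ is immediate. Otherwise, extend the training indices of the pilot to an infinite independent uniform sequence. Accept each entry independently, with probability $x_i$ if its value is $i$. The accepted values are independent with law $x/\|x\|_1$.

Independently, mark each of $k$ slots with probability $\|x\|_1/s$. Fill the marked slots with the successive accepted values and the other slots with $0$. Together with the validation indices of the pilot, this is a sketch drawn from $x$.

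The expected number of entries consumed is

$$
k\cdot\frac{\|x\|_1}s\cdot\frac n{\|x\|_1}=\frac{kn}s .
$$

By Markov's inequality, the number consumed exceeds the size of the pilot with probability at most $0.01$. ∎

### A.4 Proof of Lemma 3.4

**Reduction to two averages.** For $u\in\Gamma^2$, define

$$
\varphi_i=\big(g_i(z),\ \kappa^{-1}\nabla g_i(z)^\top v\big),\qquad\psi_j=\kappa^{-1}\big(F_j(z),\ \nabla F_j(z)\big).
$$

These vectors have norm at most $\sqrt2$. Writing $(a,a')=\frac1s\sum_ix_i\varphi_i$ and $(f,f')=\frac1m\sum_j\psi_j$, we have

$$
P(u,x)=\kappa f+\langle v,\nu z+a\rangle+2\kappa^3\|\nu z+a\|^2+\frac{\|\nu v+\kappa a'+\kappa f'\|^2}{4\kappa}. \tag{6}
$$

This expression is $\mathcal O(\kappa^4)$-Lipschitz in $(a,a')$ and $(f,f')$ on the balls of radius $\sqrt2$. The same expression gives $\hat P$ and $P'$ when the corresponding averages are substituted.

Let $\mathrm E$ denote the average over all samples and $\hat{\mathrm E}$ the average over the subsample. Define

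$$
W_1(u)=\sup_{\|\theta\|\le1,\ |\lambda|\le\sqrt2}\big|(\hat{\mathrm E}-\mathrm E)(\langle\theta,\varphi\rangle-\lambda)_+\big|,\qquad W_2(u)=\|(\hat{\mathrm E}-\mathrm E)\psi\| .
$$

Consider the convex set $Z=\{\frac1s\sum_ix_i\varphi_i:x\in X\}$. By linear programming duality, its support function at a unit vector $\theta$ is

$$
\min_{|\lambda|\le\sqrt2}\Big[\frac ns\,\mathrm E(\langle\theta,\varphi\rangle-\lambda)_++\max\Big(\lambda,\frac{s_0}s\lambda\Big)\Big].
$$

Restricting $\lambda$ loses nothing, because the bracket is nondecreasing above $\sqrt2$ and nonincreasing below $-\sqrt2$.

The analogous set $\hat Z$ has the same formula with $\hat{\mathrm E}$, since $N/\hat s=n/s$ and $\hat s_0/\hat s=s_0/s$. So the Hausdorff distance between $Z$ and $\hat Z$ is at most $(n/s)W_1$. By (6), both quantities in the lemma are $\mathcal O(\kappa^4(n/s)(W_1+W_2))$.

**A fixed $u$.** Let $\epsilon_t$ be independent signs and $i_t$ the subsampled indices. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$, and give

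$$
\mathbb EW_1\le4\,\mathbb E\sup_{\theta,\lambda}\Big|\frac1N\sum_{t\le N}\epsilon_t(\langle\theta,\varphi_{i_t}\rangle-\lambda)\Big|\le\frac{12}{\sqrt N}.
$$

Also $\mathbb EW_2\le\sqrt{2/N}$. Changing one entry of the subsample changes each $W_l$ by at most $3/N$. McDiarmid's inequality gives

$$
\mathbb P\big(W_l>12/\sqrt N+t\big)\le e^{-2Nt^2/9}.
$$

**All sketches.** A sketch of the subsampled problem is specified by positions in the subsample, in at most $(N+1)^{2k}$ ways. Fix these positions and let $u=u(\xi)$. Replace the entries at these positions by fresh copies, keeping $u$ unchanged. The new subsample is independent of $u$, and each $W_l(u)$ changes by at most $3k/N$.

A union bound now shows that, with probability at least $0.99$, all sketches satisfy

$$
W_1+W_2=\mathcal O\big(\sqrt{k\log N/N}\big)=\mathcal O(kN^{-1/3}).
$$

The choice of $N$ finishes the proof. ∎

### A.5 Proof of Lemma 3.5

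**Counting.** Consider a pilot of the subsampled problem for a length $k'\ge K$. Since $N/\hat s=n/s$, it has $M\le101k'n/s$ training entries. The number of ways to choose at most $k'$ of them is at most $(eM/k')^{k'}\le(275n/s)^{k'}$.

Each choice is also a multiset of at most $k'$ original indices. There are at most $\binom{n+k'}{k'}\le(2en/K)^{k'}$ such multisets, because $K\le\min(n,k')$. Hence the number of distinct sketches to examine is at most

$$
(138b)^{k'}\le b^{9k'}. \tag{7}
$$

Moreover, $n/s\le bK$ and $\kappa/\varepsilon\le K^{r/2}$. Thus

$$
\log N=\mathcal O\big(\log b+\log(\kappa/\varepsilon)\big), \tag{8}
$$

and any fixed polynomial in $N$ is $b^{\mathcal O_r(K)}$. Both (7) and (8) hold with $2n/s$ in place of $b$ without assuming $K\le n$.

Let $y^*$ minimize $\hat h$.

**The case $r=2$.** Apply Lemma 3.3, Proposition 3.2 and Markov's inequality to the subsampled problem. With probability at least $0.98$, some sketch $\xi$ of the pilot satisfies $2\hat R(u(\xi),y^*)\le\varepsilon/10$. Proposition 2.3 then gives $\hat h(y)\le\hat h^*+\varepsilon/5$ for the returned $y$.

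Each sketch costs a number of calls polynomial in $N$, and $k=\mathcal O(K)$. The claim follows from (7).

**The case $r\ge3$.** Set

$$
\rho=\frac12\Big(\frac\varepsilon{50\kappa}\Big)^{1/r},\qquad k'=\Big\lceil\frac{400\kappa^2}{\rho^2}\Big\rceil=\mathcal O(K),\qquad L=\lceil8\kappa^2\log(1/\rho)\rceil .
$$

The condition on $\varepsilon$ gives $\rho\le1/(50\kappa^2)$. Draw a pilot for length $k'$, and call the points $z(\xi)$ of its sketches *centers*. By Lemma 3.3 and Proposition 3.2, with probability at least $0.98$ some center is within $\rho$ of $\hat z^*(y^*)$.

*A majorant around a center.* Fix a center $z$. Let $\mathcal T_y(\delta)$ and $\mathcal F(\delta)$ be the Taylor polynomials of degree $r-1$ in $\delta$ of $\hat D_z(z+\delta,y)$ and $\hat F(z+\delta)$. For $\|\delta\|\le1$, both remainders are at most $\|\delta\|^r$. By (3),

$$
|\hat h(y)-\mathcal F(\delta)|\le\kappa\|\mathcal T_y(\delta)\|+2\kappa\|\delta\|^r\qquad(y\in\hat X,\ \|\delta\|\le1). \tag{9}
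$$

Let $J_y=\nabla\mathcal T_y(0)$, and define

$$
B_y=\frac1{4\kappa}\sum_{l=0}^{L-1}\Big(I-\frac{J_y}{4\kappa}\Big)^l,\qquad\Psi_y(\delta)=\delta-B_y\mathcal T_y(\delta).
$$

Let $\delta(y)$ be the result of $2r$ iterations of $\Psi_y$ from $0$, and put

$$
U_z(y)=\mathcal F(\delta(y))+\kappa\|\mathcal T_y(\delta(y))\|+2\kappa\|\delta(y)\|^r .
$$

By (9), $\hat h(y)\le U_z(y)$ whenever $\|\delta(y)\|\le1$.

*Tightness near the center.* Suppose that $\delta^*=\hat z^*(y)-z$ has norm at most $\rho$. Since $\|I-J_y/(4\kappa)\|^2\le1-1/(4\kappa^2)$, we have $\|I-B_yJ_y\|\le\rho$. Hence $B_y$ is invertible and $\|B_y\|\le2\kappa$.

On $\{\|\delta\|\le2\rho\}$, the terms of degree at least two of $\mathcal T_y$ have total Lipschitz constant at most $e^{2\rho}-1\le3\rho$. So on this ball $\mathcal T_y$ is $3$-Lipschitz, and $\Psi_y$ has Lipschitz constant at most

$$
\rho+6\kappa\rho\le\sqrt\rho\le1/7 .
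$$

Also $\|\Psi_y(\delta^*)-\delta^*\|\le2\kappa\rho^r\le\rho/25$. Thus $\Psi_y$ maps the ball of radius $\rho$ around $\delta^*$, which contains $0$, into itself. Its fixed point in that ball is a zero of $\mathcal T_y$. It follows that

$$
\|\delta(y)\|\le2\rho,\qquad\|\mathcal T_y(\delta(y))\|\le3\cdot2\rho\cdot(\sqrt\rho)^{2r}\le\rho^r .
$$

Applying (9) again,

$$
U_z(y)\le\hat h(y)+2\kappa\rho^r+4\kappa(2\rho)^r\le\hat h(y)+\varepsilon/10. \tag{10}
$$

*Learning $U_z$ for all $y$ at once.* The map $\mathcal T_y$ is affine in $y$. One application of $\Psi_y$ therefore sends a vector-valued polynomial in $y$ of degree $d$ to one of degree at most $L+rd$. Hence $\delta(y)$, $\mathcal T_y(\delta(y))$, $\mathcal F(\delta(y))$ and all intermediate vectors are polynomials in $y$ of degree $\mathcal O_r(L)$. Each has $N^{\mathcal O_r(L)}$ coefficients.

We compute these coefficients by expanding the recursion, applying $B_y$ through successive products with $J_y$. Besides linear combinations, the expansion needs $N^{\mathcal O_r(L)}$ quantities of the form

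$$
\nabla^ag_i(z)[w_1,\dots,w_a]\quad\text{or}\quad\nabla^aF_j(z)[w_1,\dots,w_a],\qquad0\le a\le r-1,
$$

where the $w_l$ are coefficients already computed. No derivative tensor is formed, so this number does not depend on $p$.

A forward difference with step $\eta$ approximates each such quantity using $2^a$ calls. By Assumption 2.2, its error is at most $\eta(\sum_l\|w_l\|)\prod_l\|w_l\|$ once $\eta\sum_l\|w_l\|\le1$. The computation is a fixed finite composition of sums and multilinear maps, whose norms are bounded in terms of $(N,\kappa,L,r)$. Its total error therefore tends to zero with $\eta$, uniformly over instances and over $y\in[0,1]^N$. Fix $\eta$ in advance so that the computed functions satisfy

$$
\|\tilde\delta(y)-\delta(y)\|\le1/4,\qquad|\tilde U_z(y)-U_z(y)|\le\varepsilon/20 .
$$

*The search.* Among all centers $z$ and all $y\in\hat X$ with $\|\tilde\delta(y)\|\le1/2$, minimize $\tilde U_z(y)$ within $\varepsilon/10$. If no pair is admissible, return any point of $\hat X$. This step needs no oracle calls.

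Every admissible pair satisfies $\hat h(y)\le\tilde U_z(y)+\varepsilon/20$. A center within $\rho$ of $\hat z^*(y^*)$ forms an admissible pair with $y^*$. By (10), the result then satisfies $\hat h(y)\le\hat h^*+3\varepsilon/10$.

The total number of calls is $b^{9k'}N^{\mathcal O_r(L)}$. By (8),

$$
L\log N=\mathcal O\big(\kappa^2\log^2(\kappa/\varepsilon)\log b\big)=\mathcal O_r(K\log b).
$$

This proves the lemma. ∎

### A.6 Proof of Theorem 1

Let $x^*$ minimize $h$. The subsample contains a pilot for length $k$ of the original problem. By Lemma 3.3 and Propositions 2.3 and 3.2, with probability at least $0.98$ it has a sketch $\xi^\circ$ such that $P(u(\xi^\circ),x^*)\le h^*+\varepsilon/10$. On the event of Lemma 3.4,

$$
\hat h^*\le\min_{\hat X}\hat P(u(\xi^\circ),\cdot)\le h^*+0.15\,\varepsilon .
$$

By Lemma 3.5, $\hat h(y)\le h^*+0.65\,\varepsilon$, except with further probability $0.02$.

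Now condition on the subsample and on $y$. Propositions 2.3 and 3.2 show that the pair $u$ of Step 3 satisfies $\hat P(u,y)\le\hat h(y)+\varepsilon/10$ with probability at least $0.99$. Lemma 3.4 holds for all sketches simultaneously, so it applies to this $u$ and gives

$$
\min_XP(u,\cdot)\le h^*+0.8\,\varepsilon .
$$

Finally,

$$
h(x_{\rm out})\le P'(u,x_{\rm out})+\frac\varepsilon{20}\le\min_XP(u,\cdot)+\frac\varepsilon5\le h^*+\varepsilon. \tag{11}
$$

The total failure probability is at most $0.06$. The final pass costs $n$ calls. Everything else costs $b^{\mathcal O_r(K)}$ calls, by Lemma 3.5 and (8).

It remains to count arithmetic operations for $r=2$. On a $\beta$-smooth convex function over a convex compact set of diameter $D$, the Frank–Wolfe method has error at most $2\beta D^2/(t+2)$ after $t$ steps (Jaggi, 2013). Expression (6) is $\mathcal O(\kappa^3)$-smooth on $Z$, which has diameter at most $2\sqrt2$. Thus $\mathcal O(K)$ steps suffice. Each step computes $n$ inner products and performs a linear-time selection, at cost $\mathcal O(np)$. The same argument applies, with $N$ in place of $n$, to each quadratic in the search. ∎

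### A.7 Proofs of Corollaries 3.6 and 3.7

**Corollary 3.6.** We use pipage rounding (Ageev and Sviridenko, 2004). The quadratic coefficient of $P'(u,\cdot)$ is at most $9\kappa^3/s^2$ along $e_i-e_j$, and at most $3\kappa^3/s^2$ along $e_i$. Hence

$$
P'(u,x)+\frac{5\kappa^3}{s^2}\sum_ix_i(1-x_i)
$$

is concave along these directions.

While two coordinates are fractional, move along their difference to the better endpoint in $[0,1]^n$. This preserves $\sum_ix_i$ and makes at least one more coordinate binary. If a single fractional coordinate remains, both roundings are feasible because $s_0$ and $s$ are integers; choose the better one.

The displayed function never increases, so $P'(u,\bar x)\le P'(u,x_{\rm out})+5\kappa^3/s$. We conclude as in (11). ∎

**Corollary 3.7.** We take the sequence of velocities as the inner variable. For $z=(z_0,\dots,z_{T-1})$, set

$$
\|z\|^2=\eta\sum_{t<T}e^{-4\eta t}\|z_t\|^2,\qquad\vartheta_t(z)=\theta_0+\eta\sum_{l<t}z_l,\qquad H_i(z)=\big(\nabla\ell_i(\vartheta_t(z))\big)_{t<T}.
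$$

This norm is Euclidean after rescaling coordinates. The equation $z+\frac1s\sum_ix_iH_i(z)=0$ says exactly that $\vartheta_t(z)=\theta_t(x)$ for all $t\le T$.

By Young's convolution inequality, the linear map $z\mapsto(\vartheta_t(z)-\theta_0)_{t<T}$ has norm at most $\sum_{l\ge1}\eta e^{-2\eta l}\le1/2$. By Cauchy–Schwarz, each $\vartheta_t$ is $A$-Lipschitz, with $A=e^{2\eta T}$. Therefore $H_i$ is $\frac12$-Lipschitz, its Jacobian is $\frac A2$-Lipschitz, and $\|H_i\|\le\sqrt{\eta T}\le A$.

Assumptions 2.1 and 2.2 thus hold with $r=2$, $g_i=H_i/A$, $\nu=1/A$, $\kappa=2A$, and validation losses $F_j\circ\vartheta_T/A^2$. Apply Theorem 1 with accuracy $\varepsilon/A^2$, for which $K=8e^{10\eta T}/\varepsilon$. Each call (5) costs $\mathcal O(T)$ evaluations of the original oracles. ∎

## Appendix B. Lower Bound for Data Reweighting (Proof of Theorem 2)

### B.1 Preliminary results

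**A bump.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a unit vector $e_0$, let

$$
\omega(z)=\langle e_0,z\rangle\,\chi(\|z\|^2).
$$

This function vanishes outside the unit ball, and $\nabla\omega=e_0$ on the ball of radius $1/2$. By the chain rule, its derivatives of orders $1,\dots,r+1$ have operator norm at most a constant $A_r\ge1$ that does not depend on the dimension.

**A code.** For $q\ge2$ and $k\ge1$, there is $\mathcal C\subset[q]^k$ with $|\mathcal C|\ge q^{k/4}$ and pairwise Hamming distances at least $k/8$. Indeed, a Hamming ball of radius $k/8$ has at most $2^{0.55k}q^{k/8}\le q^{3k/4}$ elements, so a greedy choice works.

### B.2 Main proof

**Parameters.** Assume $\varepsilon\le200^{-r}/(20A_r\kappa)$, and set

$$
\rho=\Big(\frac{20A_r\varepsilon}\kappa\Big)^{1/r},\qquad k=\Big\lfloor\frac{\kappa^2}{(200\rho)^2}\Big\rfloor,\qquad q=\lfloor b\rfloor .
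$$

Then $\rho\le\kappa^{-2/r}/200$. This implies $\rho^{r-1}\le1/(4\kappa)$ and $k\ge1$. Moreover, $k=\Theta_r(K)$ and $k\le K/8$. Since $b\ge2$, we have $q\ge\max(2,\sqrt b)$, so the code satisfies $|\mathcal C|\ge b^{k/8}$.

**The instances.** Form $kq$ disjoint groups of training samples, indexed by $(l,a)\in[k]\times[q]$, each of size $\lceil s/(8k)\rceil$. They contain at most

$$
q\,(s/8+k)\le b\max(s,K)/4=n/2
$$

samples. Call the other samples *neutral*.

Take $p=1+kq\le n$, with orthonormal basis $e_0,(e_{l,a})$. Put $d_i=e_{l,a}$ if $i$ belongs to group $(l,a)$, and $d_i=0$ if $i$ is neutral. Let $\tau=\max(1/8,s_0/s)$. For $w\in\mathcal C$, define

$$
z_w=\frac\kappa{32k(1+\tau/4)}\sum_{l=1}^ke_{l,w_l},\qquad\beta_w(z)=\frac{\rho^{r+1}}{A_r}\,\omega\Big(\frac{z-z_w}\rho\Big).
$$

Instance $w$ has the losses

$$
\ell_i(z)=-\frac14\langle d_i,z\rangle+\frac{\|z\|^2}{8\kappa}+\beta_w(z),\qquad F(z)=\langle e_0,z\rangle .
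$$

The *null instance* is the same without $\beta_w$.

We have $\|\nabla^a\beta_w\|\le\rho^{r+1-a}$ for $1\le a\le r+1$. In particular, $\|\nabla^2\beta_w\|\le1/(4\kappa)$, so each $\ell_i$ is convex. On $2\Gamma$ we have $\|\nabla\ell_i\|\le\frac14+\frac12+\rho^r\le1$, and the derivatives of $\ell_i$ of orders $2,\dots,r+1$ have norm at most $1$. All these instances therefore belong to the class.

Distinct points $z_w$ are at distance at least

$$
\frac\kappa{40k}\sqrt{\frac k4}=\frac\kappa{80\sqrt k}\ge2.5\rho .
$$

So the closed balls $\mathcal B_w$ of center $z_w$ and radius $\rho$ are disjoint.

**The optimal value is at most $-2\varepsilon$.** Spread weight $s/(8k)$ evenly over each group $(l,w_l)$. Spread weight $(s_0-s/8)_+$ evenly over the neutral samples, which is possible because $s_0\le n/2$. This defines a point of $X$ with total weight $\tau s$. Its inner optimality condition in instance $w$ is

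$$
\frac{1+\tau/4}\kappa\,(z-z_w)+\tau\nabla\beta_w(z)=0 .
$$

Let

$$
t=\frac{\tau\kappa\rho^r}{A_r(1+\tau/4)} .
$$

Then $t\le\kappa\rho^r\le\rho/4$, so $\nabla\beta_w(z_w-te_0)=\rho^re_0/A_r$. Hence $z_w-te_0$ is the inner solution. Its validation loss is $-t\le-\kappa\rho^r/(10A_r)=-2\varepsilon$.

**Each output works for at most one instance.** Let $z^\circ(x)$ be the inner solution of the null instance. It is orthogonal to $e_0$. If $z^\circ(x)\notin\mathcal B_w$, it also satisfies the optimality condition of instance $w$. The value of $x$ in that instance is then $0$, so $x$ is not $\varepsilon$-optimal. Thus $x$ can be $\varepsilon$-optimal for instance $w$ only if $z^\circ(x)\in\mathcal B_w$.

**The exponential term.** Fix the random seed and run the algorithm on the null instance, with output $x$. Its query points, together with $z^\circ(x)$, meet at most $Q+1$ of the balls $\mathcal B_w$. For every other $w$, the run on instance $w$ is identical, and it fails. Averaging over the seed and a uniform $w\in\mathcal C$ gives

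$$
Q+1\ge\tfrac23\,b^{k/8}. \tag{12}
$$

**The linear term.** Let $\sigma=\min(s,\lfloor n/2\rfloor)$, so that $s_0\le\sigma\le s\le3\sigma$. Draw a uniform subset $S\subset[n]$ of size $\sigma$. Take $p=1$ and $F(z)=z$, with $\ell_i(z)=z$ for $i\in S$ and $\ell_i(z)=-z$ otherwise. Then

$$
h(x)-h^*=\frac\kappa s\,\|x-\mathbf 1_S\|_1 .
$$

If $x$ is $\varepsilon$-optimal, the set $S'=\{i:x_i>1/2\}$ therefore satisfies $|S'\triangle S|\le6\sigma\varepsilon\le\sigma/10$.

Extend the algorithm so that it also queries the elements of $S'$, stopping after $\lfloor1.1\sigma\rfloor$ of them. It then queries at least $0.9\sigma$ elements of $S$ with probability at least $2/3$, hence at least $0.6\sigma$ in expectation.

On the other hand, by exchangeability, $Q'$ adaptive queries meet at most $Q'\sigma/n$ elements of $S$ in expectation. Hence $Q+1.1\sigma\ge0.6n$. Since $\sigma\le n/2$, this gives $Q\ge n/20$.

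In particular $Q\ge1$, so (12) gives $Q\ge\frac13b^{k/8}$. As $k=\Theta_r(K)$, the theorem follows for a small enough $c_r$. ∎
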